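# Minimum-Time Oscillation Damping of a Pendulum-like Platform by Moving Masses: a 5/2 Power Law for Long Wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long two moving masses need to stop the spatial swing of a platform hanging on long wires. The wires are rigid, the manipulator is locked, and yaw is held by a couple about the platform normal. The masses have bounded stroke and speed, and forces are unrestricted. For swings confined below the pivot, the minimum stopping time is asymptotic to $Ch^{5/2}$ as the wire length $h$ tends to infinity. The constant is expressed through the closed orbits of the spherical pendulum and depends on the initial swing only through its energy. It is finite even when the rails pass through the center of oscillation, where the linearized system is uncontrollable.

*Keywords:* Under-actuated system, moving masses, minimum time, averaging

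## 1. Introduction

Hanging a manipulator on long wires keeps its carrier away from the work site, but the manipulator then swings. Kim et al. (2018) proposed to damp the swing with two masses sliding on the platform while propellers hold the yaw angle. They designed a local stabilizer by partial feedback linearization. Later platforms damp the swing directly with thrust (Sarkisov et al., 2020). For the moving-mass design, a basic question remains: *how fast can any controller stop the swing, and how does this time grow with the wire length?*

Several related problems have been solved. Studies of ropeway carriers show that a passive sliding absorber loses its effect near the center of oscillation (Matsuhisa et al., 1995; Matsuhisa and Yasuda, 2008). Optimal motions of a radially moving mass are known for planar swings (Lavrovskii and Formalskii, 1993; Piccoli and Kulkarni, 2005; see also arXiv:2612.42738). Minimum-time problems with weak controls have been studied for the planar pendulum (Ovseevich, 2014), for nonresonant linear oscillators (Fedorov and Ovseevich, 2013), and for systems whose free motions are all periodic (Bombrun and Pomet, 2013). These results do not cover the spatial platform, whose nonlinear swing has two frequencies and dense resonances. We know of no sharp minimum-time result for it.

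In this paper, the minimum stopping time of the rigid, yaw-held model of Section 2 is shown to satisfy
$$
T_h\sim \frac{h^{5/2}}{\sqrt g}\int_0^{E_0}\frac{dE}{\Phi(E)}\qquad(h\to\infty).
$$
Here $E_0<1$ is the normalized initial energy, and $\Phi(E)$ is the best mean braking power over closed pendulum orbits of energy $E$. The main observation is that circling masses act as a gyroscope. They change the shape of the swing in time $O(h^2)$, which is negligible compared with the braking time. The swing can therefore be kept on whichever orbit brakes best.

Some of the tools are borrowed. Vibration of a constraint as a source of force is studied by Bressan and Rampazzo (2010). Averaging over invariant measures is standard in singularly perturbed control (Artstein and Gaitsgory, 2000) and ergodic optimization (Jenkinson, 2019).

Section 2 gives the model and a motivating example. Section 3 proves the main result, Section 4 evaluates it for small swings, and Section 5 concludes.

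## 2. System Modeling and Problem Definition

### 2.1 System description and control goal

The platform and its massless wires turn as one rigid body about a fixed pivot. The manipulator is locked in any pose that the masses can balance. Let $e$ be the downward unit vector and $e_1,e_2,e_3$ the body axes. The platform normal $n$ points away from the pivot, and the line through the pivot along $n$ is called the *axis*.

The propellers apply a couple along $n$, of whatever size is needed to hold yaw. Thus the attitude is a prescribed smooth function $R(n)$ on the hemisphere $n\cdot e>0$, with $R(n)e_3=n$. A constant Euler yaw angle is one example. Kim et al. write the propeller input as the generalized force of the yaw angle, which differs from a body-fixed couple when the platform is tilted. Our results concern the body-fixed couple.

Two point masses $m_1,m_2$ slide on rails that are parallel to $e_1,e_2$ and cross on the axis. Their positions $q_i$ are measured from the crossing, and the total mass of the system is $M$. At the balance position $q^*$, the center of mass (CoM) lies on the axis, at distance $h$ from the pivot and at depth $z\in\mathbb R$ below the rails. In general the CoM is at
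$$
r=hn+Rc,\qquad c=\sum_i\frac{m_i}{M}(q_i-q_i^*)e_i .
$$
The stroke and speed limits are
$$
c\in Q,\qquad \dot c\in U, \tag{1}
$$
where $Q$ and $U=-U$ are compact rectangles with $0$ in their interiors. Let $I(c)$ be the inertia tensor about the CoM, per unit mass. The data $R,z,I,Q,U$ stay fixed as $h$ grows.

Write $a\wedge b=e_3\cdot(a\times b)$ and $\kappa=c\wedge\dot c$. Per unit mass, sliding contributes
$$
\sum_i \frac{m_i}{M}(q_ie_i-ze_3-c)\times\dot q_ie_i=-z\,e_3\times\dot c-\kappa e_3
$$
to the angular momentum about the CoM. With body angular velocity $\omega$, the equation of motion is therefore
$$
\dot L=g\,r\times e+\tau n,\qquad L=r\times\dot r+K,\qquad
K=R\big(I(c)\omega-z\,e_3\times\dot c-\kappa e_3\big). \tag{2}
$$

A motion is *admissible* if $c$ is smooth, (1) and (2) hold, and $n\cdot e>0$. For $x=(u,w)\in TS^2$ put
$$
E(x)=\tfrac12|w|^2+1-e\cdot u .
$$
Fix $(u_0,w_0)$ with $E_0=E(u_0,w_0)\in(0,1)$. The control goal is as follows.

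1. Start from $n=u_0$, $\dot n=\sqrt{g/h}\,w_0$ and $c=\dot c=0$.
2. Reach exactly $n=e$, $\dot n=0$ and $c=\dot c=0$.

Let $T_h$ be the infimum of the durations of admissible motions that achieve this.

### 2.2 Motivating example using the linearized model

Suppose that $I(0)=\operatorname{diag}(I_0,I_0,I_3)$. The tilt $\theta$ along the first rail obeys the linearized equation
$$
(h^2+I_0)\ddot\theta+(h-z)\ddot c_1+g(h\theta+c_1)=0 .
$$
Acting alone, the weight torque $gc_1$ would stop the swing in a time of order $h^{3/2}$. However, the inertial reaction of the mass almost cancels it. With $\psi=\theta+(h-z)c_1/(h^2+I_0)$,
$$
(h^2+I_0)\ddot\psi+gh\psi=-\frac{z+I_0/h}{h+I_0/h}\,gc_1 . \tag{3}
$$
Only a fraction of about $z/h$ of the torque is left, which suggests the exponent $5/2$. Nothing is left when $z=-I_0/h$, that is, when the rails pass through the center of oscillation.

Because of this cancellation, (3) cannot settle the problem. In powers of $h$, the discarded nonlinear terms are as large as its right side, and one of them is larger.

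### 2.3 The free spherical pendulum

Tangent vectors to $TS^2$ are written as pairs $(u',\nabla w)$, where $\nabla$ is the covariant derivative. Define
$$
f=e-(e\cdot u)u,\qquad X=(w,f),\qquad Y=(0,u\times w).
$$
The flow $\varphi_s$ of $X$ is the spherical pendulum, with rest state $o=(e,0)$. Both $X$ and $Y$ are tangent to the level sets of $E$, which we call *shells*.

The flow also preserves $j=e\cdot(u\times w)$, and $y=e\cdot u$ satisfies
$$
y'^2+j^2=F_E(y):=2(1-y^2)(y-1+E). \tag{4}
$$
For $0<E<1$, the cubic $F_E$ has a nondegenerate maximum $J(E)^2$ at a point $y_*\in(1-E,1)$. We use the following classical facts; see Cushman and Bates (1997).

**Proposition 1.** *Let $0<E<1$. The levels $j=\pm J(E)$ of the shell are the two conical orbits. Every level $|j|<J(E)$ is a regular torus, swept out from any of its points by the flow and the rotations about $e$. On it, the flow over one period of $y$ is the rotation by an angle $\Theta(E,j)\in\mathbb R/2\pi\mathbb Z$. This angle is analytic, equals $\pi$ at $j=0$, and tends to $2\pi/\sqrt{1+3y_*^2}$ as $j\to J(E)$.*

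In particular, $\Theta(E,\cdot)$ is never constant. A torus is called *rational* if $\Theta/2\pi$ is rational. Its orbits are then closed and are rotations of one another. The other tori are uniquely ergodic.

## 3. Minimum-Time Damping with Gyroscopic Steering

For $x=(u,w)$, let $\Gamma=R(u)^Te$, and let $\Omega$ be the body angular velocity of $R(u)$ when $u$ moves with velocity $w$. Define the *braking power*
$$
P(x,c,\nu)=-\Big(zc+\tfrac32|c|^2e_3\Big)\cdot(\Gamma\times\Omega)-(e_3\times\Gamma)\cdot I(c)\Omega+\frac{(c\wedge\nu)(\Omega\cdot\nu)}{g}, \tag{5}
$$
and put
$$
p(x)=\max_{c\in Q,\ \nu\in U}P(x,c,\nu),\qquad
\Phi(E)=\sup_{\mathcal O}\ \big(\text{time mean of }p\text{ over }\mathcal O\big). \tag{6}
$$
The supremum is over the closed orbits $\mathcal O$ of $X$ with energy $E$, and $\Phi(0)=0$.

In the lemmas and proofs of this section, the time unit is chosen so that $g=1$. We set
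$$
\varepsilon=h^{-1/2},\qquad s=\varepsilon t .
$$
Primes denote $d/ds$ and dots denote $d/dt$. Durations measured in $s$ are called *lengths*. Throughout, $\varepsilon$ is sufficiently small.

### 3.1 Coordinate transformation

**Lemma 2.** *Fix $\bar E<1$. There are coordinates $x=(n,n')+O(\varepsilon)$, depending on $(c,\dot c)$, in which (2) becomes*
$$
x'=X(x)-\varepsilon^3\kappa\,Y(x)+\varepsilon^4Z(x,c,\dot c)+O(\varepsilon^5), \tag{7}
$$
*uniformly for $E(x)\le\bar E$ under (1). The right side is a smooth function of $(x,c,\dot c)$ and does not contain $\ddot c$. Moreover,*
$$
E(x)'=-\varepsilon^4P(x,c,\dot c)+O(\varepsilon^5), \tag{8}
$$
$$
Z(o,c,\nu)=\big(0,\ R(e)[-zc+(c\wedge\nu)\,e_3\times\nu]\big). \tag{9}
$$
*When $c=\dot c=0$, the state $x=o$ is the hanging equilibrium.*

**Proof.** Define
$$
\ell=|r|=h\sqrt{1+\varepsilon^4|c|^2},\quad u=r/\ell,\quad \lambda=K\cdot r/h,\quad \Lambda=L-\lambda n,\quad w=\varepsilon^3\Lambda\times u .
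$$
Since $n\cdot r=h$, we have $\Lambda\cdot u=0$. From $r\times\dot r=\ell^2u\times\dot u$,
$$
u'=(h/\ell)^2\big(w-\varepsilon^3(K-\lambda n)\times u\big). \tag{10}
$$
Put $V=R(u)\dot c$. The identity $n=(\ell/h)u-\varepsilon^2Rc$, its derivative, and (10) give
$$
n=u+O(\varepsilon^2),\qquad n'=w-\varepsilon V+O(\varepsilon^2). \tag{11}
$$
For fixed $(c,\dot c)$, the map $(n,n')\mapsto(u,w)$ is $O(\varepsilon)$-close to the identity in $C^1$ on compact sets. It is therefore a change of coordinates.

By (2), $\dot\Lambda=r\times e-\lambda\dot n+\sigma n$, where $\sigma=\tau-\dot\lambda$. Differentiating $\Lambda\cdot u=0$ gives
$$
\sigma\,n\cdot u=\lambda\,\dot n\cdot u-(K-\lambda n)\cdot\dot u .
$$
Thus $\sigma$ is $O(\varepsilon)$ and does not contain $\ddot c$. Since $\Lambda\times\dot u$ is parallel to $u$ and $n\times u=O(\varepsilon^2)$,
$$
\nabla w=\varepsilon^2\dot\Lambda\times u=(\ell/h)f+\varepsilon^3\lambda\,u\times n'+O(\varepsilon^5). \tag{12}
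$$
With $B=R(u)I(c)\Omega(u,w)$, we have
$$
K=\varepsilon B-z\,u\times V-\kappa u+O(\varepsilon^2),\qquad \lambda=-\kappa+\varepsilon\,u\cdot B+O(\varepsilon^2).
$$
Substituting these and (11) into (10) and (12) yields
$$
(u',\nabla w)=X-\varepsilon^3\kappa Y+\varepsilon^3z\,(V,0)+\varepsilon^4Z_0+O(\varepsilon^5),
$$
$$
Z_0=\Big(-|c|^2w-B\times u,\ \ \tfrac12|c|^2f+(u\cdot B)\,u\times w+\kappa\,u\times V\Big).
$$

The term in $(V,0)$ is removed by a transformation of Goh type. Let $H_c$ be the vector field $(R(u)c,0)$. Since $\dot c=\varepsilon c'$, that term equals $\varepsilon^4zH_{c'}$. Define $x$ by $(u,w)=\exp(\varepsilon^4zH_c)(x)$. Differentiation cancels the term and gives (7), with
$$
Z=Z_0+z[H_c,X],\qquad [H_c,X]=DX\,H_c-DH_c\,X .
$$

Finally, $dE(a,b)=w\cdot b-f\cdot a$. Using $w=R(u)(\Omega\times e_3)$, we find
$$
dE(Z_0)=\tfrac32|c|^2e_3\cdot(\Gamma\times\Omega)+(e_3\times\Gamma)\cdot I(c)\Omega-\kappa\,\Omega\cdot\dot c .
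$$
Since $XE=0$ and $H_cE=-\Gamma\cdot c$,
$$
dE([H_c,X])=X(\Gamma\cdot c)=c\cdot(\Gamma\times\Omega).
$$
This proves (8). At $o$ we have $B=0$ and $[H_c,X]=(0,-R(e)c)$, which proves (9). The last claim follows from the definitions. ∎

The gyroscopic term in (7) has order $\varepsilon^3$ but does no work. The energy changes only at order $\varepsilon^4$.

### 3.2 Choice of orbits

**Lemma 3.**

*(a) $\Phi(E)$ is the maximum of the integral of $p$ over the invariant probability measures on the shell. The function $\Phi$ is upper semicontinuous on $[0,1)$ and has a positive lower bound on each compact subinterval of $(0,1)$.*

*(b) Let $0<E_1<E_0$ and $\eta>0$. Then $[E_1,E_0]$ can be divided into finitely many intervals, with a smooth family $\mathcal O_E$ of closed nonconical orbits on a neighborhood of each, such that the mean $\mu(E)$ of $p$ over $\mathcal O_E$ is positive and*
$$
\int_{E_1}^{E_0}\frac{dE}{\mu(E)}\le\int_{E_1}^{E_0}\frac{dE}{\Phi(E)}+\eta .
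$$

**Proof.** (a) Every ergodic measure is carried by a closed orbit or is the uniform measure of a torus. Rational tori are dense in the shell, because $\Theta(E,\cdot)$ is analytic and nonconstant. The uniform measure of a rational torus is an average of closed-orbit measures. The uniform measures of the other tori, and the measures of the conical orbits, are weak limits of these.

Hence no invariant measure gives more than $\Phi(E)$, and conical orbits may be omitted from (6). Attainment and upper semicontinuity follow from weak compactness.

For positivity, consider a planar swing. The function $P(x,0,0)$ is odd in $w$, so its mean over the swing is zero. At the lowest point, with $b=\Omega\times e_3\ne0$,
$$
P=z\,c\cdot b+(c\wedge\nu)(b\wedge\nu).
$$
This polynomial is nonzero and odd in $c$, so $p>P(x,0,0)$ there. Since $p\ge P(x,0,0)$ everywhere, the mean of $p$ is positive. For swings in a fixed plane it is continuous in $E$, which gives the lower bound.

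(b) We first show that, except at countably many energies, each rational torus belongs to an analytic family $j(E)$ with constant $\Theta$. Fix a rational multiple $\vartheta$ of $2\pi$ and an integer $k\ge1$. Let $A_{\vartheta,k}$ be the set of $(E,j)$ at which $\Theta-\vartheta$ vanishes to order exactly $k$ in $j$. These countably many sets contain all rational tori.

Near any of its points, $A_{\vartheta,k}$ lies in the zero set of $\partial_j^{k-1}(\Theta-\vartheta)$, which is an analytic graph over $E$. Either $\Theta\equiv\vartheta$ on this graph, or the point is isolated in $A_{\vartheta,k}$. Isolated points are countable, which proves the claim.

Fix $\delta\in(0,1)$. At a nonexceptional energy, choose a closed nonconical orbit with mean greater than $(1-\delta)\Phi$, and continue it in $E$. Its mean is continuous and $\Phi$ is upper semicontinuous, so the inequality persists nearby. Finitely many such neighborhoods cover $[E_1,E_0]$ up to measure $\delta$. On the remaining intervals, use planar swings in a fixed plane. A small $\delta$ gives (b). ∎

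### 3.3 Maneuvers of the moving masses

A *maneuver* is a motion of $c$ that obeys (1) and begins and ends with a pause at $c=0$. The maneuvers below have corners, which are to be rounded by convolution. This preserves the convex constraints and changes $\dot c$ arbitrarily little in $L^1$. Since (7) does not contain $\ddot c$, the estimates are unaffected.

Let $Y_s$ and $Z_s$ be the pullbacks of $Y$ and $Z$ by $\varphi_s$. For a maneuver of bounded length $S$ starting at $x_0$, equation (7) gives $\varphi_{-s}x(s)=x_0+O(\varepsilon^3)$. Hence, in local coordinates,
$$
\varphi_{-S}\,x(S)=x_0-\varepsilon^3\!\int_0^S\!\kappa\,Y_s(x_0)\,ds+\varepsilon^4\!\int_0^S\! Z_s(x_0,c,\dot c)\,ds+O(\varepsilon^5). \tag{13}
$$
Moving $c$ between two points of $Q$ takes bounded time $t$, and so has length $O(\varepsilon)$. A bounded number of such transitions changes each integral in (13) by $O(\varepsilon)$.

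**Lemma 4.** *The following hold uniformly for $E(x_0)$ in a compact subinterval of $(0,1)$.*

*(a) Steering. There is $\beta>0$ such that, if $E(x_1)=E(x_0)$ and $\operatorname{dist}(x_1,\varphi_1x_0)\le\beta\varepsilon^3$, then some maneuver of length $1+O(\varepsilon^3)$ ends at $x_1+O(\varepsilon^4)$.*

*(b) Braking. For each fixed $S>0$, some maneuver of length $S$ ends at $\varphi_Sx_0+O_S(\varepsilon^4)$ and lowers $E$ by at least*
$$
\varepsilon^4\Big(\int_0^Sp(\varphi_sx_0)\,ds-1\Big).
$$

**Proof.** (a) The first components of $X$, $Y$ and $[X,Y]$ are $w$, $0$ and $-u\times w$. Wherever $w\neq0$, also $Y\ne0$, so these three fields span the tangent space of the shell. Every orbit segment contains such points, and $\partial_sY_s$ is the pullback of $[X,Y]$. Thus $X(x_0)$ and the vectors $Y_s(x_0)$, $0\le s\le1$, span the tangent space at $x_0$.

By compactness, their Gramian is uniformly positive definite. Every tangent vector $\xi$ can therefore be written as
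$$
\xi=\alpha X(x_0)-\int_0^1k(s)Y_s(x_0)\,ds,\qquad |\alpha|+\sup|k|\le C|\xi|,
$$
with $k$ smooth. Choose $\xi=O(\beta)$ such that $\varphi_{-1}x_1=x_0+\varepsilon^3\xi+O(\varepsilon^6)$.

Move $c$ on a fixed circle $|c|=r_0$ in $Q$, with angular rate $k(s)/r_0^2$ in the time $t$. Then $\kappa=k(s)$ except during entry and exit, and (1) holds if $\beta$ is small. Adjust the final pause so that the length is $1+\alpha\varepsilon^3$. The claim follows from (13).

(b) Divide $[0,S]$ into equal pieces. On each piece choose $\bar c$ in the interior of $Q$ and $\bar\nu\in U$ that nearly maximize $P(\varphi_sx_0,\cdot,\cdot)$, and let
$$
c=\bar c+\zeta(t)\bar\nu . \tag{14}
$$
Here $\zeta$ is a zero-mean triangular wave of small amplitude, with $\dot\zeta=\pm1$.

The power $P$ is even in $\nu$ and uniformly continuous. The number of pieces and the amplitude can thus be chosen, depending only on $S$, so that $P\ge p-1/(2S)$ along $\varphi_sx_0$ outside the transitions. The energy estimate follows from (8).

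On each piece $\kappa=\dot\zeta\,\bar c\wedge\bar\nu$, whose primitive in $s$ is $O(\varepsilon)$. Integration by parts shows that the first integral in (13) is $O_S(\varepsilon)$. This gives the end point. ∎

**Lemma 5.** *Let $\mathcal O_E$ be a smooth family of closed nonconical orbits over an open interval of energies. From any state with energy in a fixed compact part of that interval, a motion of length $O(\varepsilon^{-3})$ reaches a state $x$ within $O(\varepsilon^4)$ of $\mathcal O_{E(x)}$. The energy changes by $O(\varepsilon)$.*

**Proof.** By (8), the energy changes by $O(\varepsilon^4)$ in each steering maneuver. It therefore changes by $O(\varepsilon)$ during the whole construction.

First we reach the correct torus. The function $\chi=\arcsin(j/J(E))$ is a first integral of $X$. We claim that it is Lipschitz, and that any small change $\delta$ of $\chi$ within $[-\pi/2,\pi/2]$ can be made by a displacement of at most $C|\delta|$ in the shell.

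Away from the conical orbits, this holds because $dj\ne0$ on the shell. Near them, write $J^2-F_E(y)=\tilde y^2$, where $\tilde y$ is smooth in $(E,y)$ and $\partial_y\tilde y>0$. Then $E$, $\tilde y$, $y'$ and the azimuth are local coordinates, and (4) gives
$$
\tfrac\pi2-|\chi|=\arcsin\big(\sqrt{\tilde y^2+y'^2}\,/J\big).
$$
Radial displacement in the $(\tilde y,y')$ plane proves the claim.

Let $\chi_*(E)$ be the value of $\chi$ on $\mathcal O_E$; it is smooth in $E$. By Lemma 4(a), one steering maneuver either lowers $|\chi-\chi_*(E)|$ by a fixed multiple of $\varepsilon^3$ or makes it $O(\varepsilon^4)$. After $O(\varepsilon^{-3})$ maneuvers, the state is within $O(\varepsilon^4)$ of the torus. It is then equally close to a rotation of $\mathcal O_{E(x)}$ by some angle $\vartheta\in[0,2\pi]$.

Next, aim each steering maneuver at a rotated orbit whose angle is smaller by a small fixed multiple of $\varepsilon^3$, until the angle is zero. The errors do not accumulate. Indeed, each maneuver ends within $O(\varepsilon^4)$ of its own target, and the change of energy moves the orbit by $O(\varepsilon^4)$. This stage also takes $O(\varepsilon^{-3})$ maneuvers. ∎

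**Lemma 6.** *There are $E_*>0$ and $C$ such that any state with $E(x_0)\le E_*$ can be brought exactly to $o$ by maneuvers of total length at most $C\big(\varepsilon^{-4}\sqrt{E(x_0)}+1\big)$.*

**Proof.** Use a Morse chart at $o$ in which $E=|x|^2/2$, so that $\varphi_s$ preserves $|x|$. Choose $v_0>0$ with $v_0e_1,v_0e_2\in U$ and $z+v_0^2\neq0$.

For $d$ in a small fixed ball of $\mathbb R^4$, divide $[0,2\pi]$ into quarters. On the $k$th quarter use (14), with
$$
(\bar c,\bar\nu)=(d_ke_1,\,v_0e_2)\quad(k=1,2),\qquad(\bar c,\bar\nu)=(d_ke_2,\,v_0e_1)\quad(k=3,4).
$$
Use linear transitions of fixed duration, so that the end state is continuous in $d$. The square bracket in (9) then equals $-(z+v_0^2)\bar c-z\zeta\bar\nu$. Its second term has zero mean and contributes $O(\varepsilon)$ to the integral.

Since $Y(o)=0$, integration by parts shows that the first integral in (13) is $O(\varepsilon|x_0|)$. Therefore
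$$
\varphi_{-2\pi}\,x(2\pi)=x_0+\varepsilon^4\big(Ad+O(|x_0|+\varepsilon)\big) \tag{15}
$$
for a fixed matrix $A$. The linearized flow at $o$ rotates two phase planes at unit rate. In each plane, two successive quarter-period pulses give nonzero vectors a quarter turn apart. Hence $A$ is invertible.

Choose $\delta>0$ such that the values $Ad$ cover the ball of radius $4\delta$. Choose $E_*$ such that the error $O(|x_0|+\varepsilon)$ in (15) is at most $\delta$. While $|x_0|>3\delta\varepsilon^4$, the choice $Ad=-3\delta x_0/|x_0|$ lowers $|x|$ by at least $2\delta\varepsilon^4$.

Once $|x_0|\le3\delta\varepsilon^4$, the continuous map
$$
Ad\longmapsto Ad-\varepsilon^{-4}\varphi_{-2\pi}\,x(2\pi)
$$
sends the ball of radius $4\delta$ into itself. Brouwer's theorem gives a fixed point, for which $x(2\pi)=o$. ∎

### 3.4 Main result

**Theorem 7.** *For the platform of Section 2.1 and every initial swing with $0<E_0<1$, the time $T_h$ is finite for large $h$, and*
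$$
\lim_{h\to\infty}\frac{\sqrt g\;T_h}{h^{5/2}}=\int_0^{E_0}\frac{dE}{\Phi(E)}\in(0,\infty). \tag{16}
$$

**Proof.** A motion of length $s_f$ has duration $t_f=s_f/\varepsilon$, so $h^{-5/2}t_f=\varepsilon^4s_f$. We bound this quantity from below and then from above.

*Lower bound.* Fix $E_2<E_0$ and a continuous function $\Psi>\Phi$ on $[0,E_2]$. There is $S$ such that
$$
\frac1S\int_0^Sp(\varphi_sx)\,ds\le\Psi(E(x))\qquad\text{whenever }E(x)\le E_2. \tag{17}
$$
Otherwise, take violating orbit segments with $S\to\infty$ and energies tending to some $E$. A weak limit of their time averages is an invariant probability measure on that shell. Its integral of $p$ is at least $\Psi(E)>\Phi(E)$, contradicting Lemma 3(a).

Every stopping motion has a final part that starts at $E(x)=E_2$ and remains in $E(x)\le E_2$. Divide this part into windows of length $S$ and a shorter remainder. By (7), in each window the state stays within $O(\varepsilon^3)$ of a free orbit. By (8) and (17), the energy falls by at most $\varepsilon^4S(\Psi(E)+o(1))$.

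Consequently $\int_0^{E(x)}dE/\Psi$ falls by at most $\varepsilon^4S(1+o(1))$ per window, and by $O(\varepsilon^4)$ in the remainder. These estimates are uniform over admissible motions, so
$$
\liminf_{h\to\infty}h^{-5/2}T_h\ge\int_0^{E_2}\frac{dE}{\Psi(E)} .
$$
Since $\Phi$ is upper semicontinuous, we may let $\Psi$ decrease to $\Phi$. Monotone convergence and $E_2\to E_0$ give the lower bound.

*Upper bound.* Fix $0<E_1<\min(E_0,E_*)$, $\eta>0$ and a large $S$. Treat the intervals $\mathcal J$ of Lemma 3(b) in decreasing order. On each, first apply Lemma 5. Then repeat the following cycle until the energy is below $\mathcal J$:

1. Brake for length $S$, as in Lemma 4(b).
2. Steer once, back to within $O(\varepsilon^4)$ of $\mathcal O_{E(x)}$.

The second step is possible because the error $O_S(\varepsilon^4)$ left by braking is $o(\varepsilon^3)$.

The periods of $\mathcal O_E$ are bounded, and one steering maneuver changes $E$ by $O(\varepsilon^4)$. Each cycle therefore lowers $E$ by at least $\varepsilon^4(S\mu(E)-C_1)$, with $C_1$ independent of $S$. Its length is $S+1+o(1)$. By Riemann sums, the length needed to cross $\mathcal J$, including the use of Lemma 5, is at most
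$$
\varepsilon^{-4}\Big(\int_{\mathcal J}\frac{S+1}{S\mu(E)-C_1}\,dE+o(1)\Big).
$$
Finish with Lemma 6. Letting $\varepsilon\to0$ and then $S\to\infty$ gives
$$
\limsup_{h\to\infty}h^{-5/2}T_h\le\int_{E_1}^{E_0}\frac{dE}{\Phi(E)}+\eta+C\sqrt{E_1}.
$$
The right side is finite, so the lower bound shows that the integral in (16) is finite. It is positive because $\Phi$ is bounded on $[0,E_0]$. Letting $\eta,E_1\to0$ completes the proof. ∎

**Remark 8.** Changing $z$ and $I$ by $O(1/h)$ changes $K$ by $O(\varepsilon^2)$, which is absorbed in the remainders of Lemma 2. Theorem 7 with $z=0$ therefore covers the geometry $z=-I_0/h$ of Section 2.2. There, (3) has an uncontrollable undamped mode, so no $C^1$ state feedback is exponentially stabilizing. In particular, the stability theorem of Kim et al. must exclude this geometry. Nevertheless, the platform can be stopped exactly, with the same exponent $5/2$.

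**Remark 9.** The force that achieves this is the last term of (9). One mass is held off its balance position while the other vibrates. The propellers answer with an oscillating couple, and the axis of that couple oscillates too, leaving a mean transverse torque.

## 4. Evaluation for Small Swings

### 4.1 Closed form of the constant

**Corollary 10.** *Let $Q=[-\rho,\rho]^2$, $U=[-v,v]^2$ and $z\ge0$. Write $E_0=1-\cos\theta_0$. As $\theta_0\to0$,*
$$
\lim_{h\to\infty}\frac{\sqrt g\;T_h}{h^{5/2}}=\frac{\pi\,\theta_0}{2\sqrt2\,\rho\,(z+2v^2/g)}\,\big(1+O(\theta_0)\big). \tag{18}
$$

**Proof.** With $b=\Omega\times e_3=R(u)^Tw$, equation (5) gives
$$
P=z\,c\cdot b+(c\wedge\nu)(b\wedge\nu)/g+O(E).
$$
We have $c\cdot b\le\rho|b|_1$, $|c\wedge\nu|\le2\rho v$ and $|b\wedge\nu|\le v|b|_1$. Let $\sigma_i=\pm1$ be the sign of $b_i$. The choice $c=\rho(\sigma_1,\sigma_2)$, $\nu=v(-\sigma_2,\sigma_1)$ attains all three bounds with positive signs. Hence
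$$
p=\rho(z+2v^2/g)\,|b|_1+O(E).
$$

On any free segment of length $2\pi$, $b_i=a_i\cos(s-s_i)+O(E)$, with $a_i\ge0$ and $a_1^2+a_2^2=2E$. Up to $O(E)$, the mean of $|b|_1$ is
$$
\tfrac2\pi(a_1+a_2)\le\tfrac4\pi\sqrt E .
$$
A planar swing along a diagonal of $Q$ attains this bound up to $O(E)$. Thus $\Phi(E)=\frac4\pi\rho(z+2v^2/g)\sqrt E+O(E)$, and integration gives (18). ∎

Vibration thus adds $2v^2/g$ to the lever arm $z$ of the linear model. Also, a swing that starts along one rail has the same limit as a diagonal swing, because it can first be steered onto the diagonal.

### 4.2 Numerical illustration

The platform simulated by Kim et al. has $h\approx10$ m, $M=45$ kg and $m_1=m_2=10$ kg. For illustration, assume a stroke of $\pm0.5$ m about $q^*$, a speed limit of 1 m/s, and $z=0.2$ m. For a diagonal swing of $0.1$ rad, the leading term of (18) gives about 480 s. The weight torque without the cancellation in (3) would need about 10 s.

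These numbers evaluate the limit formula and are not simulation results. Convergence may be slow when the swing must first be reshaped, since that stage takes time $O(h^2)$.

## 5. Conclusion

For a rigidly suspended platform whose yaw is held by a body-fixed couple, the minimum time in which stroke- and speed-limited masses stop a swing below the pivot is asymptotic to a constant times $h^{5/2}$. The lower bound applies to every controller. It is attained asymptotically by steering the swing gyroscopically onto nearly optimal closed orbits and braking there. Under the assumptions of Corollary 10, the relevant design quantity is $\rho(z+2v^2/g)$, so the height of the rails above the CoM matters as much as their length.

Limits on the rail forces or the propeller couple preserve the lower bound, but the sharp constant under such limits is not determined here. Error estimates at finite $h$ and flexible wires are also not treated.
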